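# THE APPROXIMATION THRESHOLD OF FIRST-MOMENT BOUNDS FOR STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

The sharpest upper bound on the expected recourse cost that uses only the mean and the support of $N$ random variables is studied for programs with complete fixed recourse and nonrandom costs. The support is a polytope, symmetric about the mean, whose description may use auxiliary variables. Under the randomized exponential time hypothesis, no polynomial-time algorithm approximates this bound within a factor $o((N/\log N)^{2/3})$. A deterministic algorithm attains $O(N^{2/3}(\log n)^{1/3})$, where $n$ bounds the number of inequalities in the data. The factor is a ratio when the recourse function is sublinear about the mean, and a dilation of the support in general. In the sublinear case, the exponent for supports without symmetry is $1$ unless P = NP. For rectangles we prove only a lower bound, with exponent $1/3$, again under the randomized hypothesis.

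*Key words:* Stochastic Programs with Recourse, Generalized Moment Problem, Bilinear Programming, Hardness of Approximation

## 1. Introduction

We consider the best upper bound on the expected recourse cost that can be derived from the mean and the support of the random variables, and ask how closely it can be approximated in polynomial time. The setting is the stochastic program

$$\text{find } x\in\mathbb R^{n_1}_+ \text{ such that } Ax=b \text{ and } cx+E\{Q(x,\xi)\} \text{ is minimized,} \tag{1.1}$$

where

$$Q(x,\xi)=\inf\{qy \mid Wy=h(\xi)-T(\xi)x,\ y\ge 0\}. \tag{1.2}$$

Here $q$ and $W$ are fixed, and $h(\cdot)$, $T(\cdot)$ are affine functions of a random vector $\xi\in\mathbb R^N$. We assume throughout that $\Pi=\{\pi\mid \pi W\le q\}$ is nonempty and bounded. Equivalently, the recourse problem has a finite value for every right-hand side. Fix $x$ and translate $\xi$ so that its mean is $0$. The recourse function becomes

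$$Q(\xi)=\min\{qy\mid Wy=h+H\xi,\ y\ge0\}=\max_{\pi\in\Pi}\ \pi(h+H\xi). \tag{1.3}$$

For a polytope $\Xi$ containing $0$, the *first-moment bound* is

$$U(\Xi)=\max\Big\{\int Q\,dP \ \Big|\ P \text{ a probability measure on } \Xi,\ \int\xi\,P(d\xi)=0\Big\}. \tag{1.4}$$

Bounds of this type go back to Edmundson, Madansky [22] and Žáčková [28]. Birge and Wets [6, Section 6] made such generalized moment problems a basis for approximation schemes. The value (1.4) is that of a linear program with one column for each vertex of $\Xi$ [6, Corollary 6.16], [13], but there may be exponentially many vertices. Generating columns requires a global maximization, which [6] singles out as the main practical difficulty with moment bounds. Separable and sublinear majorants of $Q$ were introduced to obtain bounds at lower cost [5, 6, 7]. We want to know how much any inexpensive scheme must lose.

All data are rational. A *representation* of a polytope expresses it as the linear image of a nonempty bounded set defined by linear inequalities. This covers rectangles, budget sets, convex hulls and Minkowski sums. The input consists of $q,W,h,H$ and a representation of $\Xi$. We write $n$ for the larger of the numbers of inequalities used for $\Pi$ and for $\Xi$. An algorithm *achieves the factor* $\alpha$ if it returns a number $u$ with

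$$U(\Xi/\alpha)\le u\le U(\Xi). \tag{1.5}$$

A randomized algorithm must do so with probability at least $3/4$. If $h=0$, then $Q$ is sublinear, $U(\Xi/\alpha)=U(\Xi)/\alpha$, and $\alpha$ is the usual approximation ratio. We call $\Xi$ *symmetric* if $\Xi=-\Xi$.

The *randomized exponential time hypothesis* (rETH), cf. [17], states that for some $\delta>0$ no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{\delta m})$. Our main result is the following.

**1.6. Theorem.** *Assume rETH, and consider instances with $h=0$.*

(i) *No randomized polynomial-time algorithm achieves a factor $o((N/\log N)^{2/3})$ for all symmetric $\Xi$ given by a representation. Nor does one achieve $N^{2/3-\varepsilon}(\log n)^C$, for any constants $\varepsilon>0$ and $C$.*

(ii) *No such algorithm achieves a factor $o((N/\log N)^{1/3})$ for $\Xi=[-1,1]^N$.*

The exponent in (i) is exact.

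**1.7. Theorem.** *For symmetric $\Xi$ and arbitrary $h$, a deterministic polynomial-time algorithm achieves the factor $O(N^{2/3}(\log n)^{1/3})$. The number it returns is the expectation of $Q$ under an explicit measure on at most two points of $\Xi$, with mean $0$.*

Without symmetry the answer is different and much easier to obtain. The approximation by simple recourse of [6, Application 3.23], taken in a suitable basis, already has the best exponent.

**1.8. Theorem.** *For arbitrary $\Xi\ni0$ and $h=0$, the factor $4N$ can be achieved in polynomial time. For every $\varepsilon>0$ it is NP-hard to achieve $N^{1-\varepsilon}$.*

If $h=0$, then $Q$ is the support function of $Z=\{\pi H\mid\pi\in\Pi\}$, and every represented polytope $Z$ arises in this way. If $Z$ and $\Xi$ are both symmetric, then $Q$ is even and a measure on two opposite points is optimal in (1.4). Hence $U(\Xi)$ equals

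$$\beta(Z,\Xi)=\max\{z\cdot\xi\mid z\in Z,\ \xi\in\Xi\}. \tag{1.9}$$

Our results therefore also give the approximation exponent of bilinear programming over two symmetric represented polytopes.

Problem (1.9) is NP-hard even when $\Xi$ is a cube [23]. In that case, random sampling gives the ratio $O((N/\log N)^{1/2})$, which is optimal when $Z$ is available only through an oracle [10, 21]. Oracle bounds do not apply to algorithms that can read $W$. For explicit data, inapproximability results are known for norm maximization [9] and for robust covering problems [12], and affine policies have a square-root guarantee for covering problems [4]. We know of no published lower bound for (1.4) or (1.9) with explicit data that grows as a power of $N$.

The proof of Theorem 1.6 occupies Sections 2–4. We attach to a formula a polytope of locally consistent probability measures. If the formula is unsatisfiable, every point of this polytope is a combination of special vectors, called stars, of bounded total weight, plus a short remainder. The stars cannot be excluded, and each is long. We therefore use an *indefinite* form in which every star is nearly orthogonal to the whole polytope. This cancellation gives a gap of order $V^2$ with about $V^3$ random variables, where $V$ is a size parameter. Sections 5 and 6 contain the matching algorithm, and Section 7 treats supports without symmetry.

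Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

## 2. Local probability measures

The reduction runs in small exponential time, as do those in [11]. Its linear program is of Sherali–Adams type [26]. It uses fingerprints in the manner of [19], and an averaging argument familiar from no-signaling proofs [18]. The pattern of shared data is a bipartite form of Blom's key scheme [8]. No PCP theorem is needed.

Fix an integer $D\ge2$, and let $\varphi$ be a 3-CNF formula with $m$ variables, where $m$ is large compared with $D$. Choose an integer $V$ and a prime field $F$ with

$$V=2^{\lceil m/D^5\rceil},\qquad V^{6D^2}\le |F|\le 2V^{6D^2}. \tag{2.1}$$

Split the variables into $D^2$ groups of at most $\lceil m/D^2\rceil$ each. Let $\ell$ be the least integer with $|F|^\ell\ge 2^{\lceil m/D^2\rceil}$. For each group, fix a map from $F^\ell$ onto its truth assignments. Let $\mathbb X$ be the set of $D\times D$ matrices with entries in $F^\ell$, one entry for each group. Every $X\in\mathbb X$ encodes an assignment, and every assignment is encoded.

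Take a complete bipartite graph with $V$ *row vertices* and $V$ *column vertices*. Give each vertex $v$ a vector $c_v\in F^D$ so that

$$\text{any } D \text{ vectors } c_v \text{ on the same side are linearly independent,} \tag{2.2}$$

$$\text{for any } D^2 \text{ disjoint edges } vw, \text{ the matrices } c_vc_w^{\mathsf T} \text{ are linearly independent.} \tag{2.3}$$

These are at most $3V^{2D^2}$ conditions. Each requires that a determinant of degree at most $2D^2$ not vanish. Substituting unit vectors shows that none of these determinants is the zero polynomial. By the Schwartz–Zippel lemma and (2.1), random vectors satisfy all the conditions with probability $1-o(1)$.

For a row vertex $v$, a column vertex $w$ and the edge $e=vw$, put

$$X_v=c_v^{\mathsf T}X,\qquad X_w=Xc_w,\qquad X_e=c_v^{\mathsf T}Xc_w .$$

A *label* of a vertex is an element $a\in(F^\ell)^D$. It induces on each incident edge $e$ the value $a|e=\sum_i c_{u,i}\,a_i\in F^\ell$, where $u$ is the other end of $e$. Thus $X_v|e=X_w|e=X_e$. Conditions (2.2) and (2.3) have three consequences:

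- A label is determined by its values on any $D$ edges.
- Any labels at $D$ vertices of one side come from exactly one $X\in\mathbb X$.
- Any values on $D^2$ disjoint edges come from exactly one $X\in\mathbb X$.

The same statements hold for matrices with entries in $F$.

A *query* is one of the following maps on $\mathbb X$: a vertex map $X\mapsto X_v$, an entry $X\mapsto X_{ij}$, or a *fingerprint* $X\mapsto\rho X\in F^{D\times D}$. In the last case $\rho$ is any linear form on $F^\ell$, applied to each entry. A tuple of answers to a set of queries is *admissible* if it is produced by some $X\in\mathbb X$, and if it violates no clause all of whose variables lie in the groups of the entries queried.

**2.4. Definition.** A *local measure* $p$ assigns to every set $I$ of at most four queries a nonnegative measure $p_I$ on its admissible answers, in such a way that $p_{I'}$ is the marginal of $p_I$ whenever $I'\subset I$. The common total mass is denoted by $|p|$. If $|p|=1$, we call $p$ a *local probability measure*.

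There are at most $2V+D^2+|F|^\ell$ queries, each with at most $\max(|F|^{\ell D},|F|^{D^2})$ answers. The local measures therefore form a polyhedral cone that can be written down in time $2^{O(m/D)}$, with an absolute constant in the exponent.

We write $p_v$ and $p_\rho$ for the measures of single queries. For $e=vw$, the images of $p_v$ and $p_w$ under $a\mapsto a|e$ coincide, because both are obtained from $p_{\{v,w\}}$. Call this image $p_e$.

**2.5. Proposition.** *Suppose $\varphi$ is unsatisfiable and $p$ is a local probability measure.*

(i) *If each vertex $v$ on one side is given a set $L_v$ of at most $V^{4D}$ labels, then $\sum_v p_v(L_v)\le D$.*

(ii) *If each edge $e$ of a matching is given a set $L_e$ of at most $V^3$ values, then $\sum_e p_e(L_e)\le D^2$.*

**Proof.** We first show that for every $X^*\in\mathbb X$ and uniformly distributed $\rho$,

$$E_\rho\{p_\rho(\rho X^*)\}\le 1/|F|. \tag{2.6}$$

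The assignment encoded by $X^*$ violates a clause. Let $I$ be the set of at most three entries that contain the variables of this clause. Every admissible answer $x$ to $I$ differs from $X^*$ in some entry. The joint measure $p_{I\cup\{\rho\}}$ shows that

$$p_\rho(\rho X^*)\le p_I\{x\mid \rho(x_{ij}-X^*_{ij})=0\text{ for all } ij\in I\}.$$

The measure $p_I$ does not depend on $\rho$, and a random linear form annihilates a given nonzero vector with probability $1/|F|$. This gives (2.6).

For (i), let $\mathcal X$ be the set of matrices $X^*$ with $X^*_v\in L_v$ for at least $D$ vertices. Then $|\mathcal X|\le (V\cdot V^{4D})^D$. Given $\rho$ and $Y\in F^{D\times D}$, call $v$ *compatible* if $Y_v=\rho a$ for some $a\in L_v$. The joint measure $p_{\{v,\rho\}}$ gives

$$p_v(L_v)\le p_\rho\{Y\mid v \text{ is compatible}\}.$$

Suppose $D$ vertices are compatible. The corresponding labels determine an $X^*\in\mathcal X$. The matrices $Y$ and $\rho X^*$ agree at these $D$ vertices, so they are equal. Therefore, for every $\rho$,

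$$\sum_v p_v(L_v)\le D-1+V\sum_{X^*\in\mathcal X}p_\rho(\rho X^*).$$

By (2.6) and (2.1), the last term has average at most $V^{4D^2+D+1}/|F|\le1$.

The proof of (ii) is the same, with $D^2$ edges of the matching in place of $D$ vertices. The joint measure of an edge and a fingerprint is obtained from that of its row vertex and the fingerprint. This time $|\mathcal X|\le(V\cdot V^3)^{D^2}$. □

## 3. A signed form and its stars

We record a local measure as a vector with $3V^2$ blocks. Each edge $e=vw$ has one *shared* block, indexed by $F^\ell$, and two *private* blocks $(v,e)$ and $(w,e)$, indexed by labels. The vector $\hat p$ has $p_e$ in the shared block of $e$, and $p_v$ in each private block $(v,e)$. Let $J$ act as $+1$ on private blocks and as $-1$ on shared blocks.

Let $\mathcal B_v$ consist of the $V$ private blocks of $v$ and the $V$ shared blocks of its edges. For a label $a$, the *star* $s_{v,a}$ is the 0–1 vector with a single $1$ in each block of $\mathcal B_v$, in position $a$ or $a|e$. By construction,

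$$\text{the restriction of } \hat p \text{ to } \mathcal B_v \text{ is } \sum_a p_v(a)\,s_{v,a}. \tag{3.1}$$

Two stars at the same vertex satisfy

$$|s_{v,a}\cdot Js_{v,a'}|<D. \tag{3.2}$$

Indeed, if $a=a'$, the private and shared contributions cancel. If $a\ne a'$, the stars meet in no private block and in fewer than $D$ shared blocks.

Now let $\varphi$ be unsatisfiable and let $p$ be a local probability measure. Define

$$L_e=\{b\mid p_e(b)>V^{-3}\},\qquad L_v=\{a\mid a|e\in L_e \text{ for at least } D \text{ edges } e \text{ at } v\},$$

and put

$$y_v=p_v(L_v),\qquad s=\sum_v\sum_{a\in L_v}p_v(a)\,s_{v,a},\qquad r=\hat p-s. \tag{3.3}$$

If $p_v(a)>V^{-3}$, then $a|e\in L_e$ for every edge at $v$. Hence

$$p_v(a)\le V^{-3}\quad\text{for } a\notin L_v. \tag{3.4}$$

**3.5. Proposition.** *The sum of the $y_v$ over either side is at most $D$, and $\|r\|^2\le 2D^3$.*

**Proof.** We have $|L_e|\le V^3$. A label is determined by its values on $D$ edges, so $|L_v|\le (V\cdot V^3)^D$. The first assertion follows from Proposition 2.5(i).

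In a private block $(v,e)$, the vector $r$ is the restriction of $p_v$ to the complement of $L_v$. By (3.4), the private blocks contribute at most $2V^2\cdot V^{-3}$ to $\|r\|^2$.

In the shared block of $e=vw$, with probabilities taken under $p_{\{v,w\}}$,

$$r_e(b)=\Pr[X_e=b,\ X_v\notin L_v,\ X_w\notin L_w]-\Pr[X_e=b,\ X_v\in L_v,\ X_w\in L_w].$$

Let $\gamma_e=\Pr[X_e\in L_e,\ X_v\notin L_v,\ X_w\notin L_w]$. The two vectors on the right are nonnegative. The first has mass $\gamma_e$ on $L_e$ and entries at most $V^{-3}$ elsewhere. The second has mass at most $\min(y_v,y_w)$. Thus

$$\|r_e\|^2\le V^{-3}+\gamma_e^2+y_vy_w .$$

By the definition of $L_v$, the sum of the $\gamma_e$ at any vertex is less than $D$. So $(\gamma_e/D)$ is a doubly substochastic matrix, and hence a convex combination of matchings. Since $\gamma_e\le p_e(L_e)$, Proposition 2.5(ii) gives

$$\sum_e\gamma_e^2\le\sum_e\gamma_e\,p_e(L_e)\le D\cdot D^2 .$$

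Altogether $\|r\|^2\le 3/V+D^3+D^2\le2D^3$. □

## 4. Reducing the number of random variables

The blocks are too long, and we compress each one separately. The compression must be block diagonal, so that a star continues to interact only with the blocks of its own vertex.

An *atom* is the zero vector, a coordinate unit vector, or a star from which fewer than $D$ of the ones (possibly none) have been deleted. Let $\Lambda$ be the least integer such that there are at most $\exp(\Lambda)$ atoms. Then $\Lambda=O(m/D)$, and $\Lambda\to\infty$ with $m$. Put $d=V\Lambda$.

Let $\Phi$ be block diagonal, with $d$ rows for each block and independent entries $\pm d^{-1/2}$ within the blocks, both signs being equally likely. It has $3V^3\Lambda$ rows. Let $J$ act on the compressed blocks with the same signs as before, and put

$$B(x,x')=\Phi x\cdot J\Phi x'.$$

**4.1. Lemma.** *With probability $1-o(1)$, the following hold.*

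(i) *$|B(\sigma,\sigma')|\le D+4$ for all stars $\sigma,\sigma'$.*

(ii) *$\|\Phi x\|^2\le20\,(\|x\|^2+\|x\|_1^2/V)$ for all $x$.*

(iii) *$\|\Phi x\|^2\le32/V$ for every convex combination $x$ of atoms whose entries are all at most $V^{-3}$.*

**Proof.** Every column of $\Phi$ has length $1$. Stars at different vertices have at most one block in common, so $|B(\sigma,\sigma')|\le1$ for them.

For stars at the same vertex, $B(\sigma,\sigma')-\sigma\cdot J\sigma'$ is a sum of at most $2Vd$ independent symmetric terms $\pm1/d$. By Hoeffding's inequality, its absolute value exceeds $4$ with probability at most $2\exp(-4\Lambda)$. There are at most $\exp(2\Lambda)$ pairs, so (i) follows from (3.2).

For (ii) and (iii) we use Maurey's sampling argument [25]. Fix $y\neq0$, and let $\mu(y)$ be the largest squared length of a block of $y$. A linear combination $\zeta$ of independent signs satisfies

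$$E\exp(\theta\zeta^2)\le(1-2\theta E\zeta^2)^{-1/2}\le \exp(2\theta E\zeta^2)\quad\text{if } 0\le\theta E\zeta^2\le\tfrac14 .$$

Apply this to the independent coordinates of $\Phi y$, with $\theta=d/(4\mu(y))$. By Markov's inequality, for any integer $t\ge1$ the bound

$$\|\Phi y\|^2\le2\|y\|^2+8t\,\mu(y)/V \tag{4.2}$$

fails with probability at most $\exp(-2t\Lambda)$. There are at most $\exp(t\Lambda)$ sums of $t$ atoms. So with probability $1-o(1)$, (4.2) holds for all such sums, both for $t=V$ and for $t=V^2$.

Let $x$ be the expectation of a random atom whose squared length is at most $\kappa$. Let $y$ be the sum of $t$ independent copies $a^1,\dots,a^t$ of this atom. Atoms are nonnegative and their blocks have length at most $1$, so $\mu(y)\le t+\sum_{i\ne j}a^i\cdot a^j$. Thus

$$E\|y\|^2\le t\kappa+t^2\|x\|^2,\qquad E\mu(y)\le t+t^2\|x\|^2 .$$

Jensen's inequality and (4.2) now give

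$$\|\Phi x\|^2\le 2\kappa/t+8/V+(2+8t/V)\|x\|^2. \tag{4.3}$$

Take $\kappa=1$ and $t=V$. By homogeneity, $\|\Phi x\|^2\le10(\|x\|^2+\|x\|_1^2/V)$ for all $x\ge0$. Splitting a general $x$ into its positive and negative parts gives (ii).

For (iii), take $\kappa=2V$ and $t=V^2$, and note that $\|x\|^2\le V^{-3}\|x\|_1\le2V^{-2}$. □

**4.4. Proposition.** *Suppose $\varphi$ is unsatisfiable and $\Phi$ has the properties in Lemma 4.1. Then all local probability measures $p,p'$ satisfy*

$$|B(\hat p,\hat p')|\le620D^3 .$$

**Proof.** Write $\hat p=s+r$ and $\hat p'=s'+r'$ as in (3.3). We begin by bounding $\|\Phi r\|$.

Let $r^v$ be the restriction of $r$ to $\mathcal B_v$. By (3.1), it equals $\sum_{a\notin L_v}p_v(a)s_{v,a}$ minus the contributions to $s$ of the vertices on the opposite side. Each such vertex $w$ contributes mass $y_w$, in one shared block. These contributions have total mass at most $D$.

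For $a\notin L_v$, delete from $s_{v,a}$ the ones in those shared blocks for which $a|e\in L_e$. Fewer than $D$ are deleted, so the result $\tilde s_{v,a}$ is an atom. Put

$$x^v=\sum_{a\notin L_v}p_v(a)\,\tilde s_{v,a},\qquad t^v=r^v-x^v. \tag{4.5}$$

By (3.4) and the definition of $L_e$, the entries of $x^v$ are at most $V^{-3}$. Moreover $\|t^v\|_1\le2D$ and $\|t^v\|^2\le2\|r^v\|^2+4V^{-2}$. Parts (ii) and (iii) of the lemma give

$$\|\Phi r^v\|^2\le 64/V+40\big(2\|r^v\|^2+4V^{-2}+4D^2/V\big).$$

Every block belongs to one or two of the $2V$ sets $\mathcal B_v$. Summing over $v$ and using Proposition 3.5, we obtain

$$\|\Phi r\|^2\le128+160\|r\|^2+320/V+320D^2\le600D^3 .$$

The same holds for $r'$, so $|B(r,r')|\le600D^3$.

A star $\sigma$ at $v$ meets only the blocks of $\mathcal B_v$, and on these $\hat p'$ is a convex combination of stars. Hence $|B(\sigma,\hat p')|\le D+4$, by Lemma 4.1(i). The same bound holds with $\hat p$ in place of $\hat p'$. The stars in $s$ have total weight at most $2D$, and so do those in $s'$. The identity

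$$B(\hat p,\hat p')=B(s,\hat p')+B(\hat p,s')-B(s,s')+B(r,r')$$

therefore yields $|B(\hat p,\hat p')|\le(4D+4D^2)(D+4)+600D^3\le620D^3$. □

**Proof of Theorem 1.6.** (i) Let $N=3V^3\Lambda$, and define

$$Z=\{\Phi(\hat p-\hat p')\mid p,p' \text{ local measures},\ |p|+|p'|\le1\},\qquad \Xi=JZ .$$

These polytopes are symmetric and contain $0$. Their representations are constructed in time $2^{O(m/D)}$. Multiplying $\Phi$ by $\sqrt d$ makes the data integral and changes no ratio. Let $Q$ be the support function of $Z$, so that $U(\Xi)=\beta(Z,\Xi)$.

If $X$ encodes a satisfying assignment, the point masses at its answers form a local probability measure $p$. Each block of $\Phi\hat p$ then has length $1$, so

$$U(\Xi)\ge B(\hat p,\hat p)=2V^2-V^2=V^2 .$$

If $\varphi$ is unsatisfiable, Proposition 4.4 and bilinearity give $U(\Xi)\le620D^3$, with probability $1-o(1)$.

Since $\log N\ge m/D^5$, we have $\Lambda=O(D^4\log N)$. The ratio between the two cases is thus at least $c_D(N/\log N)^{2/3}$, where $c_D>0$ depends only on $D$. Also $\log n=O(D^4\log N)$. An algorithm achieving either factor in (i) therefore separates the cases for each fixed $D$ and all large $m$.

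If its running time is a polynomial of degree $c$, it decides 3-SAT in randomized time $2^{O(cm/D)}$. Since $D$ is arbitrary, this contradicts rETH.

(ii) Project $Z$ onto the $V^2$ private blocks of the row vertices. Let $Q$ be the support function of the projection, and let $\Xi$ be the cube of dimension $N=V^2d$. Then $U(\Xi)$ is the largest $\ell_1$-norm of a point of the projection.

In the satisfiable case, $U(\Xi)\ge V^2\sqrt d$. In the unsatisfiable case, consider the $V$ private blocks of a row vertex $v$. The labels in $L_v$ contribute at most $V\sqrt d\,y_v$ to the $\ell_1$-norm of $\Phi\hat p$ on these blocks. The rest of $\hat p$ there agrees with the vector $x^v$ of (4.5). It contributes at most $\sqrt{Vd}\,\|\Phi x^v\|\le\sqrt{32d}$. Summing over $v$ gives $U(\Xi)\le(D+6)V\sqrt d$.

The ratio is at least $V/(D+6)\ge c'_D(N/\log N)^{1/3}$, and we conclude as before. □

**4.6. Application.** In the instances just constructed, $U(\Xi)=\max_{\xi\in\Xi}Q(\xi)$. Both parts of Theorem 1.6 therefore hold for the worst-case cost of a two-stage robust linear program with complete recourse. Part (i) also holds for the least $\lambda$ such that $Z\subset\lambda\Xi^\circ$, where $\Xi^\circ$ is the polar of $\Xi$. Part (ii) also holds for maximizing the $\ell_1$-norm over a represented polytope.

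## 5. Approximating the bilinear subproblem

We turn to the algorithm. Its first ingredient is the duality between affine policies [3] and ellipsoids inscribed in a lifted polytope; see also [29]. The dual solution supplies a short list of directions to be tested. Such lists are used in [15] to bound the loss of decision rules, and in [16] to approximate matrix norms.

Let $Z\subset\mathbb R^N$ be symmetric, with nonempty interior and representation

$$Z=\{G\pi\mid w_j\cdot\pi\le q_j,\ j=1,\dots,n\}.$$

Necessarily $N<n$. Call an $N\times N$ matrix $M$ *inscribed* in $Z$ if $M=GX$, where for some $\bar\pi$

$$\|X^{\mathsf T}w_j\|\le q_j-w_j\cdot\bar\pi,\qquad j=1,\dots,n. \tag{5.1}$$

The inscribed matrices form a compact convex set, invariant under multiplication on the right by orthogonal matrices. If both $\bar\pi\pm X\eta$ satisfy the inequalities of the representation, then $M\eta\in Z$ by symmetry. In particular, $M$ maps the unit ball into $Z$.

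**5.2. Lemma.** *One can compute in polynomial time an inscribed matrix $M$, with its data $(\bar\pi,X)$, and vectors $v_1,\dots,v_n$ such that*

$$Z\subset\operatorname{co}\{\pm v_1,\dots,\pm v_n\},\qquad \|v_j\|\le\sqrt3\operatorname{tr}M .$$

**Proof.** Let $|Y|=E|\epsilon\cdot Y|$, where $\epsilon$ ranges over a four-wise independent family of sign vectors of polynomial size [1]. Since $E(\epsilon\cdot Y)^4\le3\|Y\|^4$, Hölder's inequality gives $\|Y\|/\sqrt3\le|Y|\le\|Y\|$. Consider the linear program

$$\begin{aligned}&\text{find } y_j\in\mathbb R,\ Y_j\in\mathbb R^N,\quad j=1,\dots,n,\\ &\text{such that } \textstyle\sum_j y_jw_j=0,\quad \sum_jY_jw_j^{\mathsf T}=G,\quad |Y_j|\le y_j,\\ &\text{and } \textstyle\sum_j q_jy_j \text{ is minimized.}\end{aligned}$$

Its dual maximizes $\operatorname{tr}GX$ subject to (5.1), with the Euclidean norm replaced by the dual norm of $|\cdot|$, which is at least as large. The dual program is feasible and bounded. Its solution gives an inscribed matrix $M$ whose trace is the common optimal value $\Delta$.

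For a feasible $\pi$, the slacks $\sigma_j=q_j-w_j\cdot\pi\ge0$ satisfy

$$\sum_j\sigma_jy_j=\Delta,\qquad G\pi=\sum_jq_jY_j-\sum_j\sigma_jY_j .$$

As $Z$ is not a single point, $\Delta>0$. Put $v_j=\Delta Y_j/y_j$, with $v_j=0$ if $y_j=0$. Then $Z$ lies in a translate of $-\operatorname{co}\{v_j\}$. Writing $z=\frac12(z-(-z))$ removes the translation. □

We shall have three ways of bounding parts of the inner product in (1.9). The next lemma divides the inner product among them.

**5.3. Lemma.** *Let $S,T$ be positive definite $N\times N$ matrices and let $\omega_1,\omega_2,\omega_3>0$. There is a decomposition $I=X_1+X_2+X_3$ with*

$$\omega_1\|S^{1/2}X_1\|+\omega_2\|X_2T^{1/2}\|+\omega_3\|T^{-1/2}X_3S^{-1/2}\|\le(\omega_1\omega_2\omega_3)^{1/3}. \tag{5.4}$$

**Proof.** Multiplying $S$ and $T$ by positive scalars, we reduce to the case in which the $\omega_i$ are equal. It then suffices to show that $I$ belongs to the compact convex set

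$$\{S^{-1/2}Y_1+Y_2T^{-1/2}+T^{1/2}Y_3S^{1/2}\mid \|Y_i\|\le\tfrac13\}.$$

Let $\|\cdot\|_*$ denote the sum of the singular values. By separation, we must show that every matrix $M$ satisfies

$$3\operatorname{tr}M\le\|MS^{-1/2}\|_*+\|S^{1/2}MT^{1/2}\|_*+\|T^{-1/2}M\|_* .$$

The right side is the sum of the singular values of

$$\begin{pmatrix}0&MS^{-1/2}&0\\0&0&S^{1/2}MT^{1/2}\\T^{-1/2}M&0&0\end{pmatrix}.$$

Through $\operatorname{diag}(I,S^{1/2},T^{-1/2})$, this matrix is similar to the one with $M$ in each of the three nonzero positions. Its eigenvalues are therefore those of $M$ multiplied by the three cube roots of unity. By Weyl's inequality [27], the sum of the absolute values of the eigenvalues of a matrix is at most the sum of its singular values. □

**5.5. Theorem.** *Let $Z,\Xi\subset\mathbb R^N$ be symmetric polytopes, each represented with at most $n$ inequalities, and let $k=\lceil\ln(7n^2)\rceil$. A deterministic polynomial-time algorithm finds $z\in Z$ and $\xi\in\Xi$ with*

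$$\beta(Z,\Xi)\le16\,(kN^2)^{1/3}\;z\cdot\xi .$$

**Proof.** Restrict the inner product to the spans of $Z$ and $\Xi$, and factor out its kernels. If nothing remains, then $\beta=0$. Otherwise we may assume that both polytopes have nonempty interior, since $N$ has only decreased. Throughout, $\lambda$ denotes the largest value $z\cdot\xi$ found so far.

*Step 1. Choice of coordinates.* Find a matrix $M_0$ inscribed in $Z$ whose determinant is at least half the largest possible. By the polar decomposition we may restrict the search to positive semidefinite matrices, on which $\det^{1/N}$ is concave. This is a convex program, and the ellipsoid method [14] solves it to the required accuracy in polynomial time.

Replace $Z$ by $M_0^{-1}Z$ and $\Xi$ by $M_0^{\mathsf T}\Xi$. Now $I$ is inscribed in $Z$, and every inscribed matrix has determinant at most $2$. If $M$ is inscribed and positive semidefinite, then

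$$2\ge\det\frac{NI+M}{N+1}\ge e^{-1}\Big(1+\frac{\operatorname{tr}M}{N}\Big).$$

So $\operatorname{tr}M\le5N$, and by the polar decomposition the same holds for every inscribed $M$. Lemma 5.2 gives

$$Z\subset\operatorname{co}\{\pm v_j\},\qquad\|v_j\|\le9N. \tag{5.6}$$

*Step 2. A first pair.* Applied to $\Xi$, Lemma 5.2 gives an inscribed matrix $M'$ and vectors $u_j$ with $\|u_j\|\le\sqrt3\operatorname{tr}M'$. We round $I$ and $M'$ with a common sign vector, in the manner of [24].

For each of the two inscribed matrices, divide the vectors $X^{\mathsf T}w_j$ in (5.1) by the corresponding right-hand sides, omitting those for which the right-hand side is zero. We obtain at most $2n$ vectors $a_i$ of length at most $1$. For uniform $\epsilon\in\{\pm1\}^N$ we have $E(a_i\cdot\epsilon)^{2k}\le(2k-1)!!\le k^k$. Hence

$$\frac{\epsilon\cdot M'\epsilon}{\operatorname{tr}M'}-\frac1{4nk^k}\sum_i(a_i\cdot\epsilon)^{2k}$$

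has expectation at least $\frac12$. Its conditional expectations are computable in polynomial time, since moments of a sum of independent terms can be accumulated one term at a time. Fixing the signs successively gives an $\epsilon$ at which the expression is at least $\frac12$.

Since $M'\epsilon/\sqrt N\in\Xi$, the first term is at most $\sqrt3N$. It follows that $(a_i\cdot\epsilon)^{2k}\le7n^2k^k$ for all $i$, so $\tau=\max_i|a_i\cdot\epsilon|\le\sqrt{ek}$. The points $\epsilon/\tau\in Z$ and $M'\epsilon/\tau\in\Xi$ have inner product at least $\operatorname{tr}M'/(2ek)$. From now on, therefore,

$$\Xi\subset\operatorname{co}\{\pm u_j\},\qquad\|u_j\|\le10k\lambda. \tag{5.7}$$

*Step 3. Two second-moment matrices.* We maintain positive definite matrices $S=E\{zz^{\mathsf T}\}$ and $T=E\{\xi\xi^{\mathsf T}\}$, belonging to discrete probability measures on $Z$ and on $\Xi$. Initially each measure is uniform on $N$ linearly independent points. All points are images of vertices of the lifted polytopes.

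Whenever a point enters one of the supports, we maximize its inner product over the other polytope by linear programming, and update $\lambda$. By symmetry, this ensures that

$$\|S^{1/2}\xi\|\le\lambda\ \text{ for all }\xi\in\Xi,\qquad\|T^{1/2}z\|\le\lambda\ \text{ for all } z\in Z. \tag{5.8}$$

*Step 4. Test or update.* Put

$$\omega_1=10k\lambda\sqrt{5N},\qquad\omega_2=9N\sqrt{5N},\qquad\omega_3=\lambda^2 .$$

By convex minimization, find a rational decomposition $I=X_1+X_2+X_3$ that satisfies (5.4) with the right side doubled. For each $j$, compute

$$z^j\in\operatorname*{argmax}_{z\in Z}\ z\cdot X_1u_j,\qquad\xi^j\in\operatorname*{argmax}_{\xi\in\Xi}\ v_j\cdot X_2\xi .$$

If $\|S^{-1/2}z^j\|^2>5N$ for some $j$, replace $S$ by $(NS+z^j(z^j)^{\mathsf T})/(N+1)$ and repeat Step 4. Proceed likewise with $T$ if $\|T^{-1/2}\xi^j\|^2>5N$ for some $j$. Otherwise stop.

This is the usual update in ellipsoidal rounding [20], and it multiplies a determinant by at least $6/e>2$. The logarithms of the initial determinants, and of the largest possible ones, are polynomially bounded in absolute value. So the number of updates is polynomial, as is the encoding length of $S$ and $T$.

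At termination, let $z\in Z$ and $\xi\in\Xi$ be arbitrary. By (5.7), (5.6) and (5.8), respectively,

$$\begin{aligned}z\cdot X_1\xi&\le\max_j\,z^j\cdot X_1u_j\le\omega_1\|S^{1/2}X_1\|,\\ z\cdot X_2\xi&\le\max_j\,v_j\cdot X_2\xi^j\le\omega_2\|X_2T^{1/2}\|,\\ z\cdot X_3\xi&\le\omega_3\|T^{-1/2}X_3S^{-1/2}\|.\end{aligned}$$

Adding these gives $z\cdot\xi\le2(450kN^2)^{1/3}\lambda\le16(kN^2)^{1/3}\lambda$. □

## 6. Discrete probability measures with support on two points

We now pass from the bilinear problem to an arbitrary right-hand side $h$.

**Proof of Theorem 1.7.** Let $\pi^0$ be optimal in (1.3) at $\xi=0$, and put

$$f(\xi)=Q(\xi)-Q(0)-\pi^0H\xi=\max_{\pi\in\Pi}\ [(\pi-\pi^0)H\xi-(Q(0)-\pi h)].$$

The function $f$ is convex and nonnegative, and $f(0)=0$. Every measure with mean $0$ satisfies $\int Q\,dP=Q(0)+\int f\,dP$.

For $\theta>0$, consider the set

$$Z_\theta=\Big\{\frac{(\pi-\pi^0)H}{Q(0)-\pi h+\theta}\ \Big|\ \pi\in\Pi\Big\}.$$

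It is the image, under $(\pi',t)\mapsto(\pi'-t\pi^0)H$, of the polytope

$$\{(\pi',t)\mid\pi'W\le tq,\ t\ge0,\ t(Q(0)+\theta)-\pi'h=1\}.$$

The numbers $f(\xi)-\theta$ and $\max_{z\in Z_\theta}z\cdot\xi-1$ have the same sign. The symmetric polytope $\operatorname{co}(Z_\theta\cup-Z_\theta)$ has a representation with $O(n)$ inequalities. Apply Theorem 5.5 to it and $\Xi$. Let $R=O(N^{2/3}(\log n)^{1/3})$ be an integer bound on the resulting ratio, and put $\alpha=4R$. There are two outcomes.

(a) *The pair found has value less than $4$.* Then $\beta(Z_\theta,\Xi)\le\alpha$, so $f\le\theta$ on $\Xi/\alpha$.

(b) *The pair found has value at least $4$.* After a change of sign if necessary, its point $\xi\in\Xi$ satisfies $f(\xi/4)\ge\theta$. By convexity $f(\xi)\ge4\theta$. The uniform measure on $\pm\xi$ then has $\int f\,dP\ge2\theta$.

Let $f^*$ be the maximum of $f$ on $\Xi/\alpha$. It is attained at a pair of vertices, so it is either $0$ or lies in $[2^{-\nu},2^\nu]$, where $\nu$ is polynomial in the input length. Try $\theta=2^\nu,2^{\nu-1},\dots,2^{-\nu-1}$ in turn.

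At the first occurrence of (b) we have $f^*\le2\theta$, and hence

$$U(\Xi)\ge\int Q\,dP\ge Q(0)+f^*\ge U(\Xi/\alpha).$$

If (b) never occurs, then $f^*=0$ and the point mass at $0$ satisfies the same inequalities. □

**6.1. Implementation.** An approximation scheme needs a guaranteed upper bound. For this, apply the algorithm to $\alpha\Xi$, which has a representation with the same number of inequalities. It returns a point $\xi^*\in\alpha\Xi$ such that

$$\int Q\,dP\le\tfrac12Q(\xi^*)+\tfrac12Q(-\xi^*)\le U(\alpha\Xi)$$

for every probability measure $P$ on $\Xi$ with mean $0$. The point $\xi^*$ depends on the first-stage decision $x$.

## 7. Approximation by simple recourse when the support is not symmetric

Here $h=0$, and $\Xi$ is any represented polytope containing $0$.

**Proof of Theorem 1.8.** Let $\Xi_0=\Xi\cap(-\Xi)$, and let $\xi$ take values in $\Xi$ with mean $0$. For every event $A$,

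$$E\{\xi 1_A\}=-E\{\xi1_{A^c}\}\in\Xi_0. \tag{7.1}$$

Taking for $A$ the event that a linear form vanishing on $\Xi_0$ is positive, we see that $\xi$ lies almost surely in the span of $\Xi_0$.

The exchange algorithm of [2] finds in polynomial time a basis $d^1,\dots,d^r\in\Xi_0$ of this span in which all points of $\Xi_0$ have coordinates in $[-2,2]$. Write $\xi=\sum_i\zeta_id^i$. By (7.1), $E\zeta_i^+=E\zeta_i^-\le2$. Sublinearity gives the simple recourse majorant

$$Q(\xi)\le\sum_i\,[\zeta_i^+Q(d^i)+\zeta_i^-Q(-d^i)].$$

Put $u=\max_i\frac12[Q(d^i)+Q(-d^i)]$, or $u=0$ if $r=0$. Then $0\le u\le U(\Xi)$. Integrating the majorant gives $U(\Xi)\le4Nu$.

For the lower bound, take a graph on $\nu$ vertices and an integer $1\le\kappa\le\nu^2$. It is NP-hard to decide whether some cut has more than $\kappa$ edges. The size of a largest cut is the maximum on $[-1,1]^\nu$ of

$$\phi(g)=\tfrac12\sum_{ij\text{ an edge}}|g_i-g_j|.$$

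For an integer $K$, let $\xi=(t_b,g^b)_{b=1}^K$ with $t_b\in\mathbb R$ and $g^b\in\mathbb R^\nu$. Define

$$\Xi=\Big\{\xi\ \Big|\ \sum_bt_b=0,\ \|g^b\|_\infty\le t_b+\tfrac1K\text{ for all } b\Big\},\qquad Q(\xi)=\max_b\,[\phi(g^b)-\kappa t_b].$$

The function $Q$ is the support function of a convex hull of $K$ zonotopes. It is therefore of the form (1.3), with $h=0$ and data of polynomial size.

If no cut has more than $\kappa$ edges, then $Q\le\kappa/K$ on $\Xi$, so $U(\Xi)\le\nu^2/K$.

Otherwise take $g\in[-1,1]^\nu$ with $\phi(g)\ge\kappa+1$. Choose an index $b$ and a sign uniformly at random. Set $(t_b,g^b)=(1-1/K,\pm g)$, and set all other blocks equal to $(-1/K,0)$. This random point lies in $\Xi$, has mean $0$, and satisfies $Q\ge1$. So $U(\Xi)\ge1$.

The ratio between the cases is at least $K/\nu^2$, and $N=K(\nu+1)$. If $K$ is a sufficiently high fixed power of $\nu$, the ratio exceeds $N^{1-\varepsilon}$. □

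The supports in Theorem 1.6(i) are described with auxiliary variables, and we do not claim the exponent $2/3$ for symmetric supports given by inequalities in $\xi$ alone. For rectangles and $h=0$, Theorem 1.6(ii) and the sampling algorithms of [10, 21] place the exponent between $1/3$ and $1/2$ under rETH. Its exact value remains open.

## References

[1] N. Alon, L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem", *Journal of Algorithms* 7 (1986) 567–583.

[2] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing", *Journal of Computer and System Sciences* 74 (2008) 97–114.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs", *Mathematical Programming* 99 (2004) 351–376.

[4] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization", *Mathematical Programming* 134 (2012) 491–531.

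[5] J.R. Birge and S.W. Wallace, "A separable piecewise linear upper bound for stochastic linear programs", *SIAM Journal on Control and Optimization* 26 (1988) 725–739.

[6] J.R. Birge and R.J.-B. Wets, "Designing approximation schemes for stochastic optimization problems, in particular for stochastic programs with recourse", *Mathematical Programming Study* 27 (1986) 54–102.

[7] J.R. Birge and R.J.-B. Wets, "Sublinear upper bounds for stochastic programs with recourse", *Mathematical Programming* 43 (1989) 131–149.

[8] R. Blom, "An optimal class of symmetric key generation systems", in: *Advances in cryptology: EUROCRYPT 84* (Springer-Verlag, Berlin, 1985) pp. 335–338.

[9] A. Brieden, "Geometric optimization problems likely not contained in APX", *Discrete and Computational Geometry* 28 (2002) 201–209.

[10] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii", *Mathematika* 48 (2001) 63–105.

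[11] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network", arXiv:1805.03867 (2018).

[12] U. Feige, K. Jain, M. Mahdian and V. Mirrokni, "Robust combinatorial optimization with exponential scenarios", in: *Integer programming and combinatorial optimization* (Springer-Verlag, Berlin, 2007) pp. 439–453.

[13] H. Gassmann and W.T. Ziemba, "A tight upper bound for the expectation of a convex function of a multivariate random variable", *Mathematical Programming Study* 27 (1986) 39–53.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer-Verlag, Berlin, 1988).

[15] M.J. Hadjiyiannis, P.J. Goulart and D. Kuhn, "A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization", in: *Proceedings of the 50th IEEE Conference on Decision and Control* (2011).

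[16] S.B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications", arXiv:2605.25303 (2026).

[17] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT", *Journal of Computer and System Sciences* 62 (2001) 367–375.

[18] Y.T. Kalai, R. Raz and R.D. Rothblum, "How to delegate computations: The power of no-signaling proofs", in: *Proceedings of the 46th ACM Symposium on Theory of Computing* (2014).

[19] Karthik C.S., B. Laekhanukit and P. Manurangsi, "On the parameterized complexity of approximating dominating set", *Journal of the ACM* 66 (2019), Article 33.

[20] L.G. Khachiyan, "Rounding of polytopes in the real number model of computation", *Mathematics of Operations Research* 21 (1996) 307–320.

[21] S. Khot and A. Naor, "Linear equations modulo 2 and the $L_1$ diameter of convex bodies", *SIAM Journal on Computing* 38 (2008) 1448–1463.

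[22] A. Madansky, "Bounds on the expectation of a convex function of a multivariate random variable", *Annals of Mathematical Statistics* 30 (1959) 743–746.

[23] O.L. Mangasarian and T.-H. Shiau, "A variable-complexity norm maximization problem", *SIAM Journal on Algebraic and Discrete Methods* 7 (1986) 455–461.

[24] A. Nemirovski, C. Roos and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center", *Mathematical Programming* 86 (1999) 463–473.

[25] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'analyse fonctionnelle 1980–1981*, Exposé 5 (École Polytechnique, Palaiseau, 1981).

[26] H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.

[27] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation", *Proceedings of the National Academy of Sciences* 35 (1949) 408–411.

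[28] J. Žáčková, "On minimax solutions of stochastic linear programming problems", *Časopis pro Pěstování Matematiky* 91 (1966) 423–430.

[29] J. Zhen and D. den Hertog, "Computing the maximum volume inscribed ellipsoid of a polytopic projection", *INFORMS Journal on Computing* 30 (2018) 31–42.
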